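\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\xm}{x_{\mathrm m}}
\newcommand{\Am}{A_{\mathrm m}}
\newcommand{\Bm}{B_{\mathrm m}}
\newcommand{\Cm}{C_{\mathrm m}}
\newcommand{\xo}{x_{\mathrm o}}
\newcommand{\yo}{y_{\mathrm o}}
\newcommand{\zo}{z_{\mathrm o}}
\newcommand{\Ass}[1]{$\mathcal A_{#1}$}
\newcommand{\Endofremark}{\hfill$\triangledown$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{Model-reference sliding mode control of linear perturbed systems\\
with relative degree one: short proofs via one change of coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
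This paper gives short, self-contained proofs of the two theorems of Riva,
Incremona, Formentin and Ferrara on data-driven integral sliding mode control.
The setting is a square linear plant $(A,B,C)$ with invertible $CB$ and a
bounded matched disturbance. The main theorem states that the poles in sliding
motion are the invariant zeros of the plant together with the poles of the
controller and of the reference model. It follows, with multiplicities, from
the observation that sliding turns the feedback loop into a cascade. The second
theorem gives a gain above which a loop started on the ideal trajectory slides
for all time, provided the controller mismatch is bounded and the switching
matrix $K$ makes $CBK$ positive definite. Here one inequality yields both
existence and uniqueness of the sliding solution, even at the threshold gain.
The threshold involves the least eigenvalue of the symmetric part of $CBK$. An
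example shows that the least eigenvalue of $CBK$ itself cannot be used.
\end{abstract}

\section{Introduction}

Recorded data are now a common substitute for first-principles models in
control design. In the \emph{model-reference} paradigm, the designer prescribes
a closed-loop transfer function and fits a controller to input-output data so
as to approach it, for instance by virtual reference feedback tuning
\cite{campi}. The match is seldom exact, because the controller class is
limited and disturbances keep acting after the tuning is over.

\subsection{From model-reference tuning to sliding mode generation}

Sliding mode control removes matched disturbances by means of a discontinuous
input \cite{utkin,edwards}, and it has long been applied to multivariable
model-reference problems \cite{chien,cunha}. The integral sliding mode control
(ISMC) of Utkin and Shi \cite{utkinshi} achieves this from the initial instant,
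but needs a nominal model. Riva, Incremona, Formentin and Ferrara replaced that
model by the reference model, first for single-input single-output plants
\cite{riva24} and then for multivariable ones \cite{riva26}.

The analysis of their data-driven scheme (DD-ISMC) consists of two theorems,
and the only earlier proofs known to us are those in \cite{riva26}. The main
result, \cite[Theorem~6]{riva26}, identifies the poles in sliding motion. Its
proof quotes \cite[Proposition~3.4]{edwards} to turn these poles into the
invariant zeros of an augmented system. It then reduces the Rosenbrock matrix
of that system by two block permutations and three block row operations.

The second result, \cite[Theorem~7]{riva26}, gives a gain that enforces the
sliding mode. Its proof uses a reaching condition, which contains a term
proportional to the state error. That term is discarded because it vanishes in
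sliding mode, which is the property being proved. A further argument is
therefore needed to complete this route.

\subsection{Main contributions of the paper}

We prove both theorems, in the setting of \cite{riva26} recalled in
Section~\ref{sec:pf}, by taking the output as part of the plant state.

In sliding mode, the controller and the internal state of the plant are driven
by the reference model, and nothing is fed back. The state matrix is thus block
triangular, and the main theorem can be read from its diagonal
(Theorem~\ref{th:poles}). The quoted proposition, the augmented Rosenbrock
matrix and its reduction are no longer needed.

For the enforcement theorem, we differentiate the squared norm of the whole
state error instead of that of the sliding variable
(Theorem~\ref{th:conv}). The state-dependent terms then need not be dominated
by the gain at all. This dispenses with the reaching condition and with a
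separate study of the equivalent control. One point of interpretation matters.
The threshold in \cite{riva26} contains a quantity $\underline\lambda(CBK)$,
which the proof there uses as the least eigenvalue of the \emph{symmetric part}
of $CBK$. We prove the theorem with that meaning. With the least eigenvalue of
a nonsymmetric $CBK$, the statement is false.

The tools are classical. The coordinates are the Byrnes--Isidori form for
relative degree one \cite{isidori,mueller}, a version of the regular form of
sliding mode theory \cite{utkin,edwards}. The determinant that links this form
to the invariant zeros is standard as well. The uniqueness estimate is the
one-sided Lipschitz argument of \cite[\S10]{filippov}; related uniqueness
results for relay and Lur'e systems are in \cite{lootsma,brogliato}. The
contribution is the shorter route that these tools give for DD-ISMC. Every step
is proved below, and no result of the cited works is assumed.

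\subsection{Outline of the paper}

Section~\ref{sec:pf} describes the plant and the control law.
Section~\ref{sec:proofs} contains the proofs. Section~\ref{sec:example} tests
the gain condition on an example, and Section~\ref{sec:concl} concludes.

\section{Problem Formulation}\label{sec:pf}

This section recalls the setting of \cite{riva26}. We write $x,y,z,\sigma$ for
the closed-loop signals called
$\hat x_{\mathrm o},\hat y_{\mathrm o},\hat z,\hat\sigma$ there.

\subsection{Notation}

\emph{Matrices.} A prime denotes transposition, and $\norm{\cdot}$ is the
Euclidean norm or the induced matrix norm. For a square matrix $G$, not
necessarily symmetric, $G>0$ means that $a'Ga>0$ for all $a\ne0$. Blocks of
size zero are allowed and have determinant one.

\emph{Signals and systems.} States are locally absolutely continuous, and
differential equations hold almost everywhere. The poles of a state-space
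system are the eigenvalues of its state matrix, as in the proof of
\cite[Theorem~6]{riva26}. For a minimal realization, they are the poles of the
transfer function. The invariant zeros of a square system $(A,B,C)$ are the
points where the Rosenbrock matrix
\[
Q(s)=\begin{bmatrix}sI-A&B\\-C&0\end{bmatrix}
\]
drops below its normal rank. When $\det Q\not\equiv0$, they are the roots of
$\det Q$, and we count them with multiplicity. A change of state coordinates
acts on $Q(s)$ by similarity, so it preserves $\det Q$.

\subsection{Nominal dynamics}

The nominal plant is an unknown triple $(A,B,C)$ with $n$ states, $m$ inputs
and $m$ outputs. The desired response $\yo$ to a locally integrable reference
$r$ is generated by the reference model
\begin{equation}\label{eq:model}
\dot x_{\mathrm m}=\Am\xm+\Bm r,\qquad \yo=\Cm\xm .
\end{equation}
An \emph{ideal} input $u_0$ and state $\xo$ are fixed, which reproduce this
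response on the nominal plant:
\begin{equation}\label{eq:ideal}
\dot x_{\mathrm o}=A\xo+Bu_0,\qquad C\xo=\yo .
\end{equation}
Neither of them is available to the controller.

\subsection{Perturbed dynamics and problem statement}

The actual plant is subject to a matched disturbance $d$:
\begin{equation}\label{eq:plant}
\dot x=Ax+B(u+d),\qquad y=Cx .
\end{equation}

\begin{problem}\label{pb}
Given $x(0)=\xo(0)$, choose $u$ so that $x(t)=\xo(t)$, and hence
$y(t)=\yo(t)$, for all $t\ge0$.
\end{problem}

The following assumptions are made.
\begin{itemize}
\item[\Ass1:] $d$ is measurable and $\norm{d(t)}\le\bar d$ for all $t\ge0$.
\item[\Ass2:] $CB$ is invertible.
\end{itemize}
In \cite{riva26}, $d$ is also required to have Sobolev regularity, which will
not be needed.

\subsection{Integral sliding mode control}

The DD-ISMC input is $u=\hat u_0+u_1$. The first component is the output of a
linear controller
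\begin{equation}\label{eq:ctrl}
\dot z=\hat A_0z+\hat B_0(r-y),\qquad \hat u_0=\hat C_0z+\hat D_0(r-y),
\end{equation}
which is tuned from data in practice and is arbitrary here.

The second component depends on the sliding variable $\sigma=r-y+\zeta$. The
transient function $\zeta$ starts from $\yo(0)-r(0)$ and satisfies
$\dot\zeta=\Cm\Am\xm+\Cm\Bm r-\dot r=\dot y_{\mathrm o}-\dot r$. Thus
\begin{equation}\label{eq:sigma}
\sigma=\yo-y ,
\end{equation}
and we take \eqref{eq:sigma} as the definition when $r$ is not differentiable.
The control law is $u_1=\rho K\sigma/\norm\sigma$, with $\rho>0$ and $CBK>0$.
As usual, solutions are meant in the sense of Filippov \cite{filippov}, so the
unit vector may take any value in the closed unit ball when $\sigma=0$. In
other words,
\begin{equation}\label{eq:u1}
u_1=\rho Kv,\qquad \norm v\le1,\qquad
v=\sigma/\norm\sigma\ \text{ whenever }\sigma\ne0,
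\end{equation}
for a measurable signal $v$.

A \emph{sliding mode} is a motion with $\sigma\equiv0$, that is, a motion in
the subspace
\[
\mathcal S=\{(x,z,\xm):Cx=\Cm\xm\}.
\]
By \Ass2, exactly one value of $u_1$ gives $\dot\sigma=0$. With this
\emph{equivalent control}, the closed loop becomes a linear system on
$\mathcal S$, whose poles are called the \emph{poles in sliding motion}.

\section{The Proposed Analysis of the DD-ISMC}\label{sec:proofs}

\subsection{The output as a state variable}

Both proofs use coordinates in which the input acts on the output equation
only.

\begin{lemma}\label{le:form}
Given the plant \eqref{eq:plant} satisfying \Ass2, there is a matrix
$L\in\R^{(n-m)\times n}$ such that $(\eta,y)=(Lx,Cx)$ are state coordinates, in
which the plant takes the form
\begin{subequations}\label{eq:form}
\begin{align}
\dot\eta&=A_{11}\eta+A_{12}y,\label{eq:eta}\\
\dot y&=A_{21}\eta+A_{22}y+CB(u+d).\label{eq:y}
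\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
Since $B$ has rank $m$, we can choose $L$ with $\ker L=\operatorname{im}B$. If
$Lx=0$ and $Cx=0$, then $x=Ba$ with $CBa=0$, so $x=0$. Hence
$x\mapsto(Lx,Cx)$ is invertible, and $LB=0$ gives \eqref{eq:form}.
\end{proof}

\subsection{Stability of the closed-loop system}

We can now prove the main theorem, \cite[Theorem~6]{riva26}.

\begin{theorem}\label{th:poles}
Given the plant \eqref{eq:plant} satisfying \Ass1 and \Ass2, with
$u=\hat u_0+u_1$ and sliding variable \eqref{eq:sigma}, the poles in sliding
motion are, with multiplicities, the invariant zeros of $(A,B,C)$, the poles of
the controller \eqref{eq:ctrl} and the poles of the reference model
\eqref{eq:model}.
\end{theorem}

\begin{proof}
On $\mathcal S$ we have $y=\Cm\xm$, so $(\eta,z,\xm)$ are coordinates on
$\mathcal S$. Their equations \eqref{eq:eta}, \eqref{eq:ctrl} and
\eqref{eq:model} contain neither $u_1$ nor $d$, and become
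\begin{equation}\label{eq:cascade}
\frac{\mathrm d}{\mathrm dt}\begin{bmatrix}\eta\\z\\\xm\end{bmatrix}
=\begin{bmatrix}
A_{11}&0&A_{12}\Cm\\
0&\hat A_0&-\hat B_0\Cm\\
0&0&\Am
\end{bmatrix}
\begin{bmatrix}\eta\\z\\\xm\end{bmatrix}
+\begin{bmatrix}0\\\hat B_0\\\Bm\end{bmatrix}r .
\end{equation}
The matrix is block triangular, so the poles are the eigenvalues of $A_{11}$,
$\hat A_0$ and $\Am$. Those of $A_{11}$ are the invariant zeros of the plant,
because expansion along the last $m$ rows gives
\[
\det Q(s)=\det\begin{bmatrix}
sI-A_{11}&-A_{12}&0\\
-A_{21}&sI-A_{22}&CB\\
0&-I&0
\end{bmatrix}
=\pm\det(CB)\det(sI-A_{11}).\qedhere
\]
\end{proof}

In particular, the sliding dynamics with $r=0$ is exponentially stable exactly
when all three families lie in the open left half-plane.

\subsection{Convergence analysis}

It remains to show that the sliding mode takes place. Let $\zo$ be the state of
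the controller \eqref{eq:ctrl} when it starts from $z(0)$ and is fed with
$r-\yo$. The \emph{residual disturbance}
\begin{equation}\label{eq:d0}
d_0=\hat C_0\zo+\hat D_0(r-\yo)-u_0
\end{equation}
is the value of the mismatch $\hat u_0-u_0$ in sliding motion. Its definition
does not presuppose that such a motion occurs. As in \cite{riva26}, it is
assumed bounded (see also Remark~\ref{rem:d0}).
\begin{itemize}
\item[\Ass3:] $\norm{d_0(t)}\le\bar d_0$ for all $t\ge0$.
\end{itemize}
Finally, let
\begin{equation}\label{eq:mu}
\mu=\min_{\norm a=1}a'CBKa>0
\end{equation}
be the least eigenvalue of the symmetric part of $CBK$. The next result
contains \cite[Theorem~7]{riva26}, where $\mu$ is written
$\underline\lambda((CB)K)$ and the inequality on $\rho$ is strict.

\begin{theorem}\label{th:conv}
Given the plant \eqref{eq:plant} with $x(0)=\xo(0)$ and $u=\hat u_0+u_1$ as in
\eqref{eq:ctrl}--\eqref{eq:u1}, where $\rho>0$ and $CBK>0$, let
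\Ass1--\Ass3 hold. If
\begin{equation}\label{eq:gain}
\rho\ge\frac{\norm{CB}}{\mu}\,(\bar d+\bar d_0),
\end{equation}
then the closed loop has exactly one solution on $[0,\infty)$. It satisfies
$\sigma(t)=0$ and $x(t)=\xo(t)$ for all $t\ge0$, so Problem~\ref{pb} is solved.
\end{theorem}

\begin{proof}
Put $w=d+d_0$ and $\xi=(\eta-L\xo,\;z-\zo,\;y-\yo)$, whose last block is
$-\sigma$. By \eqref{eq:d0},
\[
u+d-u_0=\hat C_0(z-\zo)-\hat D_0(y-\yo)+\rho Kv+w .
\]
After subtracting the equations of $\xo$ and $\zo$, the closed loop
\eqref{eq:form}, \eqref{eq:ctrl} is therefore equivalent to
\begin{equation}\label{eq:err}
\dot\xi=F\xi+\begin{bmatrix}0\\0\\CB(\rho Kv+w)\end{bmatrix},\qquad\xi(0)=0,
\end{equation}
with a constant matrix $F$ whose entries play no role. Condition
\eqref{eq:gain} gives $\norm{CBw}\le\rho\mu$, so
\begin{equation}\label{eq:key}
a'CB(\rho Ka+w)\ \ge\ \rho\mu\norm a\,(\norm a-1)
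\qquad\text{for all }a\in\R^m .
\end{equation}

\emph{Existence.} The matrix $K$ is invertible because $CBK>0$. For
$a=-(\rho K)^{-1}w$ the left side of \eqref{eq:key} vanishes, so
$\norm a\le1$. Hence $\xi\equiv0$ and $v=a$ satisfy \eqref{eq:u1} and
\eqref{eq:err}.

\emph{Uniqueness.} Along any solution, $\sigma'CB(\rho Kv+w)\ge0$. This is
trivial if $\sigma=0$, and otherwise follows from \eqref{eq:key} with
$a=v=\sigma/\norm\sigma$. Thus, almost everywhere,
\[
\frac{\mathrm d}{\mathrm dt}\norm\xi^2
=2\xi'F\xi-2\sigma'CB(\rho Kv+w)\le2\norm F\,\norm\xi^2 .
\]
So $e^{-2\norm Ft}\norm{\xi(t)}^2$ is nonincreasing. It starts from zero, and
therefore $\xi\equiv0$.
\end{proof}

The proof also gives the equivalent control, $u_1=-d-d_0$. It uses no stability
property of the plant, the controller or the reference model.

\begin{remark}[Meaning of the bound $\bar d_0$]\label{rem:d0}
Assumption \Ass3 bounds $\hat u_0-u_0$ in sliding motion, which is how it is
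motivated in \cite[Sec.~3.3]{riva26}. One may instead assume
$\norm{\hat u_0-u_0}\le\bar d_0$ along a given closed-loop solution. That
solution satisfies \eqref{eq:err} with $w=d+\hat u_0-u_0$ and another constant
matrix $F$. The uniqueness step applies unchanged and gives $\xi\equiv0$. Then
$\hat u_0-u_0=d_0$, so \Ass3 holds and the theorem covers this reading as
well.\Endofremark
\end{remark}

\section{Numerical Example}\label{sec:example}

If $CBK$ is symmetric, as it is when $m=1$, then $\mu$ is its least eigenvalue.
The following example shows that the symmetric part is needed in general.

Take $n=m=2$, $A=0$, $B=C=I$, the zero controller $\hat u_0\equiv0$, the
reference $r=0$ and zero initial states. Then $\yo$, $\xo$, $u_0$ and $d_0$ all
vanish, and we set $\bar d_0=0$. Let
\[
K=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad
d(t)=e^{-t^2}\begin{bmatrix}0\\1\end{bmatrix},\qquad \bar d=1 .
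\]
This disturbance lies in the Sobolev spaces of all orders. Both eigenvalues of
$CBK=K$ equal $1$, while $\mu=1/2$, so that $CBK>0$. If $\mu$ were replaced by
the least eigenvalue of $CBK$, any $\rho>1$ would be admissible. However, a
sliding mode means $x\equiv0$, which forces $\rho Kv=-d$ and hence
\[
\norm{v(t)}=\sqrt2\,e^{-t^2}/\rho\quad\text{almost everywhere.}
\]
For $1<\rho<\sqrt2$ this exceeds $1$ near $t=0$, contrary to \eqref{eq:u1}.
Thus no solution slides from the initial instant.

With $K=I$ in the same example, sliding forces $\norm{v(t)}=e^{-t^2}/\rho$ and
therefore $\rho\ge1$. This is exactly \eqref{eq:gain}, so the threshold is
attained.

\section{Conclusions}\label{sec:concl}

For square linear plants with invertible $CB$ and bounded matched disturbances,
both theorems on the DD-ISMC scheme of \cite{riva26} follow from taking the
output as a state variable. In these coordinates, (i) the sliding dynamics is a
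cascade whose diagonal displays its poles (Theorem~\ref{th:poles}); and (ii)
under \Ass3 and the gain condition \eqref{eq:gain}, one inequality shows that
the ideal trajectory is the unique solution from its initial state
(Theorem~\ref{th:conv}). When $CBK$ is not symmetric, the eigenvalue in the
gain condition must be taken from its symmetric part.

\end{document}
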